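# One Recursion Bounds the Error of Mini-batch SGD over Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Ma, Chen, Zhou, Ji and Liang (2022) turns the regret of mini-batch SGD on a $\phi$-mixing data stream into a high-probability bound on its convergence error. Its proof combines a Bernstein inequality for dependent variables, a generalized Azuma inequality, a splitting into interleaved martingales and two union bounds. We replace all of these by one elementary recursion for a moment generating function, and quote no concentration inequality. The remainder term printed in that theorem is false, as we show with a two-state Markov chain. We therefore prove the theorem with a corrected remainder, under the same assumptions, for all parameter values and with the same explicit terms. Our bound is smaller by logarithmic factors than the one the original argument gives once its slips are repaired.

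## 1 Introduction

On independent data, a regret bound for an online algorithm becomes a bound on its convergence error after one application of Azuma's inequality (Cesa-Bianchi et al., 2004). On dependent data, the current model is correlated with the next sample, and the martingale structure is lost. Agarwal and Duchi (2013) recovered it by testing each model on a sample $\tau$ steps ahead and splitting time into $\tau$ residue classes.

Ma et al. (2022) extended this analysis to mini-batches, to show that averaging consecutive samples reduces both the bias and the fluctuation caused by dependence. Their argument has two levels. It first proves concentration inside each batch, and then sums over batches with a martingale inequality that tolerates the batches where concentration fails. Both levels deal with the dependence of the same stream, which suggests the following question.

- **Q:** *Can one elementary argument control the dependence within and across mini-batches at once?*

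We show that it can. The argument runs through the stream sample by sample, and traces the dependence of each sample back only to the time when the model tested on it was fixed.

### 1.1 Our Contributions

Our subject is Theorem 5.2 of Ma et al. (2022). All statements and numbers from that paper refer to its arXiv version of April 2022.

We first give a short, self-contained proof of the mini-batch error bound (Theorem 4.2). Its probabilistic tools are the tower property and Markov's inequality. Table 1 compares it with the original proof.

We then show that the printed remainder cannot be proved, because both of its terms are too small (Proposition 5.1). Each correction we make is forced by these examples. The corrections do not increase the number of samples needed to make the remainder $\mathcal O(\epsilon)$ beyond the sample complexities claimed by Ma et al. (Corollary 4.3).

**Table 1: Ingredients of the two proofs.**

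| Task | Ma et al. (2022) | This paper |
|---|---|---|
| Dependence within a batch | Delyon's Bernstein inequality, quoted | One recursion, proved in full |
| Dependence across batches | $\tau$ martingales and a generalized Azuma inequality | The same recursion |
| Union bounds | Over batches and over residue classes | None |
| Logarithmic factor | $\sqrt{\log(\tau/\delta)}\,\log(n/\delta)$ | $\sqrt{\log(2/\delta)}$ |

### 1.2 Related Work

**Online learning over dependent data.** Comparing a model with a delayed one is an idea of Duchi et al. (2012) and Agarwal and Duchi (2013). Our Lemma A.1 and the first step of our main proof adapt their arguments. Chatterjee et al. (2024) use a similar martingale decomposition for generalization bounds. Abélès et al. (2024) use blocking with delay $d$ and obtain a deviation of order $\sqrt{d/N}$ from $N$ samples. For $n$ batches of size $B$ this is $\sqrt{\tau/n}$, which shows no gain from the batch size. An et al. (2026) bound the conditional bias and variance of mini-batch gradients in nonconvex problems. We know of no other proof of the high-probability bound studied here.

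**Exponential inequalities for dependent sums.** Rio (2000, Chapter 2), Dedecker (2001) and Delyon (2009) prove exponential inequalities for centered sums in terms of sup norms of conditional expectations. Our Lemma 4.1 belongs to this family, and a version with other constants can be deduced from such results after centering. The device in its proof also comes from this literature: expand a function of a partial sum into increments, and condition on each one. What we add is to stop the expansion at the time the model was fixed. This gives the bias and the fluctuation of the whole run from one short induction.

## 2 Formulation and Assumptions

The problem is
$$\min_{w\in\mathcal W} f(w):=\mathbb E_{\xi\sim\mu}[F(w;\xi)], \tag{P}$$
and $w^*$ denotes any fixed minimizer.

**Assumption 2.1.** The set $\mathcal W$ is convex and compact, with diameter at most $R>0$. Each $F(\cdot;\xi)$ is $G$-Lipschitz on $\mathcal W$, with $G>0$. The function $f$ is convex.

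Let $\xi_1,\xi_2,\dots$ be the data stream. We use only the sample-level filtration $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, with $\mathcal F_0$ trivial.

**Definition 2.2 (Mixing coefficients).** For $k\ge1$, let
$$\phi(k):=\sup_{j\ge0}\ \sup_{A\in\mathcal F_j,\ \mathbb P(A)>0}2\,d_{\rm TV}\big(\mathbb P(\xi_{j+k}\in\cdot\mid A),\mu\big),\qquad \Phi_k:=\sum_{i=1}^k\phi(i).$$

We have $\phi\le2$, and $\phi$ is non-increasing because $\mathcal F_j\subseteq\mathcal F_{j+1}$. Hence
$$\Phi_B\le 2B,\qquad \Phi_{\tau B}\le\tau\Phi_B. \tag{1}$$
The index $j=0$ contributes nothing for a stationary stream. For a general stream, omitting it changes only a numerical constant (Remark A.2).

The $t$-th mini-batch is $x_t=(\xi_{(t-1)B+1},\dots,\xi_{tB})$, and $F(w;x_t)$ is the average loss over it. Mini-batch SGD performs the update
$$w(t+1)=w(t)-\eta_t\nabla F(w(t);x_t),$$
using subgradients and a projection onto $\mathcal W$ where needed. We use only the following properties of the iterates.

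**Assumption 2.3.** Each $w(t)$ lies in $\mathcal W$ and is $\mathcal F_{(t-1)B}$-measurable. Moreover, $\|w(t+1)-w(t)\|\le\kappa(t)$ for a non-increasing sequence $\kappa$.

The averaged predictor and the regret are
$$\widehat w_n:=\frac1n\sum_{t=1}^n w(t),\qquad \mathfrak R_n:=\sum_{t=1}^n\big[F(w(t);x_t)-F(w^*;x_t)\big].$$
Empty sums are zero.

## 3 The Existing Bound for Mini-batch Sampling

For $\tau\ge1$, write
$$D_{n,\tau}:=\frac{\mathfrak R_n}{n}+\frac{G(\tau-1)}{n}\sum_{t=1}^{n-\tau+1}\kappa(t)+\frac{GR(\tau-1)}{n}.$$
Theorem 5.2 of Ma et al. (2022) asserts that, with probability at least $1-\delta$,
$$f(\widehat w_n)-f(w^*)\le D_{n,\tau}+\mathcal O\bigg(\frac1{nB}\sum_{i=1}^B\phi(\tau B+i)+\sqrt{\frac{\tau}{nB}\log\frac\tau\delta}\,\log\frac n\delta\,\Big(B^{-1/4}+\Phi_B^{1/4}\Big)\bigg). \tag{2}$$
Three slips affect this remainder.

- **Normalization.** Their appendix version, Theorem B.5, gives the bias term the factor $1/B$ after averaging, whereas (2) has $1/(nB)$. The constant $4G^2R^2$ that accompanies $\Phi_B$ there is also missing from (2).
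- **Lag.** The $i$-th sample of $x_{t+\tau}$ comes $(\tau-1)B+i$ steps after the end of $x_t$. Their Lemma 5.1 counts $\tau B+i$ steps.
- **Exponent.** Their proof reaches the deviation level $\gamma^2=2\tau n\lambda^2B^{-1}\log(4\tau/\delta)$, where $\lambda^2\ge4G^2R^2(1+4\Phi_B)\log(4n/\delta)$. It then substitutes $\lambda\log(4n/\delta)$ for $\lambda^2$, which turns a square root of $\Phi_B$ into a fourth root.

With these slips repaired, their calculation gives a remainder of order at least
$$\frac{GR}{B}\sum_{i=1}^B\phi\big((\tau-1)B+i\big)+GR\sqrt{\frac{\tau(1+\Phi_B)}{nB}\log\frac{4\tau}\delta\,\log\frac{4n}\delta}. \tag{3}$$
Section 5 shows that (2) itself is false. The next section gives a bound stronger than (3).

## 4 Complexity of Online SGD with Mini-batch Sampling

The analysis rests on the following lemma. In the application, $a_k$ is the time at which the model tested on the $k$-th sample was fixed.

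**Lemma 4.1.** Let $Z_1,\dots,Z_N$ be adapted to $(\mathcal F_k)$, with $|Z_k|\le1$. Suppose that deterministic integers $0\le a_k<k$ and numbers $b_k\ge0$, $V\ge1$ satisfy, for every $k$,
$$\mathbb E[Z_k\mid\mathcal F_{a_k}]\le b_k,\qquad 1+2\sum_{a_k<j<k}\big\|\mathbb E[Z_k\mid\mathcal F_j]\big\|_\infty\le V. \tag{4}$$
Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sum_{k=1}^N Z_k\le\sum_{k=1}^N b_k+2\sqrt{VN\log(1/\delta)}.$$

One application of the lemma to all $N=nB$ samples gives the main result.

**Theorem 4.2.** Let Assumptions 2.1 and 2.3 hold. For all integers $n,B,\tau\ge1$, every minimizer $w^*$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$f(\widehat w_n)-f(w^*)\le D_{n,\tau}+\frac{GR}{B}\sum_{i=1}^B\phi\big((\tau-1)B+i\big)+6GR\sqrt{\frac{\tau(1+\Phi_B)}{nB}\log\frac2\delta}. \tag{5}$$
The same bound holds for $\frac1n\sum_{t=1}^n f(w(t))-f(w^*)$.

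Both proofs are in Appendix A. The last term of (5) has no logarithm in $n$ or $\tau$. If $0<\sum_k\phi(k)<\infty$ and $\delta\le1/2$, it is also bounded by the last term of (2), up to a constant depending on $G$, $R$ and $\phi$.

To obtain sample complexities, fix $G,R,\delta$ and the mixing constants, and take $\tau=1$. The two remainder terms of (5) are $\mathcal O(\epsilon)$ as soon as $n\ge1/\epsilon$ and $(1+\Phi_B)/B\le\epsilon$. The sum $\Phi_B$ is bounded when $\phi$ is summable. When $\phi(k)=\mathcal O(k^{-\theta})$, it is $\mathcal O(1+\log B)$ for $\theta=1$ and $\mathcal O(B^{1-\theta})$ for $\theta<1$. This proves the following corollary.

**Corollary 4.3.** Take $n=\lceil1/\epsilon\rceil$. With probability at least $1-\delta$, we have $f(\widehat w_n)-f(w^*)\le\mathfrak R_n/n+\mathcal O(\epsilon)$ for a suitable batch size of the following order.

- **Geometric mixing**, $\phi(k)=\mathcal O(e^{-ck^\theta})$ with $c,\theta>0$: $B=\mathcal O(\epsilon^{-1})$, so $nB=\mathcal O(\epsilon^{-2})$.
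- **Fast algebraic mixing**, $\phi(k)=\mathcal O(k^{-\theta})$ with $\theta\ge1$: $B=\widetilde{\mathcal O}(\epsilon^{-1})$, so $nB=\widetilde{\mathcal O}(\epsilon^{-2})$.
- **Slow algebraic mixing**, $\phi(k)=\mathcal O(k^{-\theta})$ with $0<\theta<1$: $B=\mathcal O(\epsilon^{-1/\theta})$, so $nB=\mathcal O(\epsilon^{-1-1/\theta})$.

These are the sample sizes in Corollary 5.3 of Ma et al. (2022). As in their main theorem, the regret is an input to the bound. They estimate it separately under further assumptions (their Theorem C.3), and we neither use nor reprove that estimate.

Three features make the proof short.

- We bound an unconditional moment generating function. No martingale is needed, so time is not split into residue classes.
- We never require an individual batch to concentrate. There are thus no exceptional batches, no stopping time and no union bound.
- Bias and fluctuation come from the same telescoping sum. Its first term gives $b_k$, and its increments give $V$.

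## 5 Examples

We use the two-state chain of Agarwal and Duchi (2013). Part 1 below is essentially their example of an algorithm with negative regret.

Fix $\rho\in[0,1)$. Let $\xi_1$ be uniform on $\{-1,1\}$ and set $\xi_{k+1}=s_k\xi_k$, where the $s_k$ are i.i.d. signs with mean $\rho$, independent of $\xi_1$. This chain is stationary, with
$$\phi(k)=\rho^k,\qquad \Phi_\infty:=\sum_{k\ge1}\phi(k)=\frac{\rho}{1-\rho}.$$

Take $\mathcal W=[-1,1]$ and $F(w;\xi)=|w-\xi|$, which equals $1-w\xi$ on $\mathcal W$. Then $G=1$, $R=2$ and $f\equiv1$, and we choose $w^*=0$. Run SGD with the subgradient $\operatorname{sign}(w-\xi)$, where $\operatorname{sign}0=0$. For $\tau=1$, the remainder must bound
$$\Gamma:=f(\widehat w_n)-f(w^*)-\frac{\mathfrak R_n}n=\frac1{nB}\sum_{t=1}^n\sum_{i=1}^B w(t)\,\xi_{(t-1)B+i}. \tag{6}$$

**Proposition 5.1.** In both of the following cases, the iterates stay in $\mathcal W$ without projection.

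1. If $B=1$, $w(1)=1$ and $\eta_t=2$, then $\Gamma\to\rho$ almost surely as $n\to\infty$.
2. If $n$ is fixed, $w(1)=1/2$ and $\eta_t=1/(2nB)$, then $\sqrt{nB}\,\Gamma$ converges in distribution to $\mathcal N\big(0,(1+2\Phi_\infty)/4\big)$ as $B\to\infty$.

The proof is in Appendix B.

### 5.1 The Bias Term

In part 1, the remainder of (2) tends to zero. Hence (2) fails for every $\rho>0$, even if its hidden constant depends on the chain.

If we delete the factor $1/n$ but keep the printed lag, the remainder tends to $C\phi(2)=C\rho^2$. For any $C$ depending only on $G$ and $R$, this is below $\rho$ when $\rho$ is small. Both changes to the bias term are therefore needed. The bias term of (5) equals $2\rho$ here, so it is sharp up to a factor of two.

### 5.2 The Fluctuation Term

In part 2, fix $\delta<1/2$ and let $z_\delta>0$ be the standard normal $(1-\delta)$-quantile. After multiplication by $\sqrt{nB}$, a valid remainder must be asymptotically at least $\frac12z_\delta\sqrt{1+2\Phi_\infty}$.

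On this scale both versions of the bias term vanish, and the last term of (2) tends to $C_{n,\delta}\Phi_\infty^{1/4}$. This is too small at $\rho=0$, where the data are independent, and again when $\rho$ is close to $1$. The factor $\sqrt{1+\Phi_B}$ in (5) has the correct order at both ends.

## 6 Conclusion

The high-probability error bound for mini-batch SGD over $\phi$-mixing data follows from one recursion over individual samples. The argument corrects the remainder stated by Ma et al. (2022), removes its logarithms in $n$ and $\tau$, and is compatible with their sample sizes. Since Lemma 4.1 allows any deterministic times $a_k$, it may also be useful for varying batch sizes and delayed updates.

## References

- B. Abélès, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600, 2024.
- A. Agarwal and J. C. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2013.
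- J. An, X. Liao and Z. Ma. Last-iterate convergence of non-convex online SGD with dependent data. arXiv:2612.23764, 2026.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.
- S. Chatterjee, M. Mukherjee and A. Sethi. Generalization bounds for dependent data using online-to-batch conversion. arXiv:2405.13666, 2024.
- J. Dedecker. Exponential inequalities and functional central limit theorems for random fields. *ESAIM: Probability and Statistics*, 5:77–104, 2001.
- B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.
- J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4):1549–1578, 2012.
- S. Ma, Z. Chen, Y. Zhou, K. Ji and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. arXiv:2204.00006, 2022. Conference version in *UAI 2022*, PMLR 180:1296–1305.
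- E. Rio. *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, 2000.

## Appendix A: Proof of Theorem 4.2

**Notation.** Put $\Delta(w):=f(w)-f(w^*)$ and $h(w;\xi):=F(w;\xi)-F(w^*;\xi)$. Both are $G$-Lipschitz in $w$. They satisfy $0\le\Delta\le GR$, $|h|\le GR$ and $\int h(w;\cdot)\,d\mu=\Delta(w)$. We write $h(w;x_t)$ for the average of $h(w;\cdot)$ over $x_t$.

### A.1 Key Lemmas

**Proof of Lemma 4.1.** For $\lambda>0$, let
$$U_k:=e^{\lambda(Z_1+\dots+Z_k)},\qquad U_0:=1,\qquad M_k:=\max_{0\le j\le k}\mathbb EU_j.$$
We claim that
$$\mathbb EU_N\le\exp\Big(\lambda\sum_{k=1}^N b_k+\lambda^2VN\Big). \tag{7}$$
For $\lambda>1$ this follows from $U_N\le e^{\lambda N}$, so let $\lambda\le1$. For $|x|\le1$ we have $e^x\le1+x+x^2$ and $|e^x-1|\le2|x|$. Therefore
$$\mathbb EU_k\le(1+\lambda^2)M_{k-1}+\lambda\,\mathbb E[Z_kU_{k-1}],\qquad |U_j-U_{j-1}|\le2\lambda U_{j-1}. \tag{8}$$
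Expand $U_{k-1}=U_{a_k}+\sum_{a_k<j<k}(U_j-U_{j-1})$, and condition each term at the time it becomes known. By (4) and the second part of (8),
$$
\begin{aligned}
\mathbb E[Z_kU_{k-1}]&=\mathbb E\big[U_{a_k}\,\mathbb E[Z_k\mid\mathcal F_{a_k}]\big]+\sum_{a_k<j<k}\mathbb E\big[(U_j-U_{j-1})\,\mathbb E[Z_k\mid\mathcal F_j]\big]\\
&\le\big(b_k+\lambda(V-1)\big)M_{k-1}.
\end{aligned}
$$
Substituting into (8) gives $\mathbb EU_k\le(1+\lambda b_k+\lambda^2V)M_{k-1}$. The factor is at least one, so
$$M_k\le(1+\lambda b_k+\lambda^2V)\,M_{k-1}.$$
Iterating from $M_0=1$ and using $1+x\le e^x$ proves (7).

Now take $\lambda=\sqrt{\log(1/\delta)/(VN)}$. By (7) and Markov's inequality,
$$\mathbb P\Big(\sum_kZ_k>\sum_kb_k+2\lambda VN\Big)\le e^{-\lambda^2VN}=\delta.\qquad\blacksquare$$

The second lemma restates Definition 2.2 for a random model.

**Lemma A.1.** If $v\in\mathcal W$ is $\mathcal F_j$-measurable and $k>j$, then almost surely
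$$\big|\mathbb E[\Delta(v)-h(v;\xi_k)\mid\mathcal F_j]\big|\le GR\,\phi(k-j).$$

**Proof.** It suffices to show that, for every $A\in\mathcal F_j$,
$$\big|\mathbb E[(\Delta(v)-h(v;\xi_k))\mathbf 1_A]\big|\le GR\,\phi(k-j)\,\mathbb P(A).$$
For constant $v$, this follows from Definition 2.2 and $|h|\le GR$. For finitely valued $v$, sum over the events $A\cap\{v=w\}\in\mathcal F_j$. Since $\mathcal W$ is compact, a general $v$ is a uniform limit of finitely valued $\mathcal F_j$-measurable ones. Lipschitz continuity lets us pass to the limit. $\blacksquare$

### A.2 Proof of the Main Result

**Step 1: Delay the models.** Set $v(t):=w(t)$ for $t<\tau$, and $v(t):=w(t-\tau+1)$ for $t\ge\tau$. The list $v(1),\dots,v(n)$ contains all but at most $\tau-1$ terms of the list $w(1),\dots,w(n)$. Since $0\le\Delta\le GR$,
$$\sum_{t=1}^n\Delta(w(t))\le\sum_{t=1}^n\Delta(v(t))+GR(\tau-1).$$
For $t\ge\tau$, Assumption 2.3 gives $\|v(t)-w(t)\|\le(\tau-1)\kappa(t-\tau+1)$. Hence
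$$\sum_{t=1}^n h(v(t);x_t)\le\mathfrak R_n+G(\tau-1)\sum_{t=1}^{n-\tau+1}\kappa(t).$$
Let $N:=nB$. For $k=(t-1)B+i$ with $1\le t\le n$ and $1\le i\le B$, define
$$Z_k:=\frac{\Delta(v(t))-h(v(t);\xi_k)}{2GR}\in[-1,1].$$
The two inequalities above combine to give
$$\frac1n\sum_{t=1}^n\Delta(w(t))\le D_{n,\tau}+\frac{2GR}{N}\sum_{k=1}^NZ_k. \tag{9}$$

**Step 2: Apply Lemma 4.1.** For $k=(t-1)B+i$, set $a_k:=(t-1)B$ if $t<\tau$, and $a_k:=(t-\tau)B$ otherwise. The lag $k-a_k$ equals $i$ in the first case and $(\tau-1)B+i$ in the second, so it is at most $\tau B$.

The model $v(t)$ is $\mathcal F_{a_k}$-measurable. Thus $Z_k$ is $\mathcal F_k$-measurable, and Lemma A.1 gives
$$\big|\mathbb E[Z_k\mid\mathcal F_j]\big|\le\tfrac12\phi(k-j)\qquad(a_k\le j<k).$$
By (1), condition (4) holds with $b_k:=\frac12\phi(k-a_k)$ and $V:=\tau(1+\Phi_B)$.

Let $m:=\min\{\tau-1,n\}$ be the number of batches with $t<\tau$. Summing the $b_k$ batch by batch, Lemma 4.1 shows that with probability at least $1-\delta$,
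$$\frac2N\sum_{k=1}^NZ_k\le\frac1B\sum_{i=1}^B\phi\big((\tau-1)B+i\big)+\frac{m\Phi_B}{N}+4\sqrt{\frac VN\log\frac1\delta}. \tag{10}$$
The middle term is at most $2$ by (1), and it is also at most $V/N$. It is therefore at most $\sqrt{2V/N}$. Since $\sqrt2\le2\sqrt{\log2}$, the last two terms of (10) sum to at most $6\sqrt{(V/N)\log(2/\delta)}$.

Substituting (10) into (9) bounds $\frac1n\sum_t\Delta(w(t))$ by the right side of (5). Convexity of $f$ gives $\Delta(\widehat w_n)\le\frac1n\sum_t\Delta(w(t))$, which completes the proof. $\blacksquare$

**Remark A.2.** Suppose the supremum in Definition 2.2 is taken only over $j\ge1$, and put $\phi(0):=2$. Conditioning on the sure event at $j=1$ shows that $2d_{\rm TV}(\mathbb P(\xi_k\in\cdot),\mu)\le\phi(k-1)$. Only the $b_k$ with $a_k=0$ change, from $\phi(k)/2$ to $\phi(k-1)/2$. By telescoping, their sum grows by at most $1$. This adds at most $2GR/N$ to the bound, so (5) holds with $9$ in place of $6$.

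## Appendix B: Proof of Proposition 5.1

**Part 1.** Suppose $w(t)\in\{-1,1\}$. If $w(t)=\xi_t$, the iterate does not move. If $w(t)=-\xi_t$, it moves to $-\xi_t+2\xi_t=\xi_t$. By induction, $w(t+1)=\xi_t$ for all $t$. Then (6) reads
$$\Gamma=\frac1n\Big(\xi_1+\sum_{t=1}^{n-1}s_t\Big),$$
which tends to $\rho$ by the strong law of large numbers.

**Part 2.** Each step has length at most $1/(2nB)$. Hence $|w(t)-\frac12|\le1/(2B)$ for $t\le n+1$, and these iterates lie in $\mathcal W$. By (6),
$$\bigg|\sqrt{nB}\,\Gamma-\frac1{2\sqrt{nB}}\sum_{k=1}^{nB}\xi_k\bigg|\le\frac12\sqrt{\frac nB}\longrightarrow0.$$
The chain is finite, stationary, irreducible and aperiodic, and $\mathbb E\xi_1=0$. By the central limit theorem for such chains, $N^{-1/2}\sum_{k\le N}\xi_k$ converges to a centered normal law with variance
$$1+2\sum_{k\ge1}\mathbb E[\xi_1\xi_{1+k}]=1+2\sum_{k\ge1}\rho^k=1+2\Phi_\infty.$$
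The claim follows. $\blacksquare$
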